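# Capacity of Random Channels: Exact Convergence Conditions, Second-Order Term and Fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the capacity $C_n$ of the discrete memoryless channel obtained by normalizing the rows of an $n\times\lceil\gamma n\rceil$ matrix of independent copies of a nonnegative random variable $V$. It is known to converge when $\mathbb E[(V\ln V)^2]<\infty$. We prove that $C_n$ has a finite almost sure limit if and only if $\mathbb E[V^2]<\infty$, and a finite limit in probability if and only if $t^2\,\mathbb P[V>t]\to0$. Now suppose that $V$ satisfies a nondegeneracy condition, which excludes only certain laws supported on at most two points. If $V$ has a finite moment of order above $3$, the capacity exceeds its limit by an explicit multiple of $\sqrt{\ln n/n}$, to leading order. If $V$ has a finite moment of order above $7/2$, the capacity is asymptotically normal, with variance asymptotic to an explicit multiple of $(n\ln n)^{-3/2}$. The exponent $3$ is optimal for the rate in $\mathrm L^2$, and $7/2$ is optimal for the variance.

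## 1. Introduction

A discrete memoryless channel (DMC) with $n$ inputs and $m$ outputs is a stochastic matrix $\mathsf W$ with rows $\mathsf W_1,\dots,\mathsf W_n$. By Shannon's coding theorem [1], the largest rate of reliable communication over it is
$$C(\mathsf W)=\max_{p\in\Delta_n}I(p,\mathsf W),\qquad I(p,\mathsf W)=\sum_xp_xD(\mathsf W_x\|p\mathsf W).\tag{1}$$
The maximum can rarely be computed explicitly, so it is natural to ask for its value on a typical large channel.

In this article the rows of $\mathsf W$ are normalized vectors of i.i.d. weights distributed as $V\ge0$, and $m=\lceil\gamma n\rceil$. Sutter, Sutter and Lygeros [2, Theorem 2.3] showed that the capacity tends to $\mathrm{Ent}(V)/\mathbb E[V]$, almost surely and in $\mathrm L^2$, if $\mathbb E[(V\ln V)^2]<\infty$. They left the decay of its variance as an open problem.

We strengthen their theorem in two directions. Theorem 2.2 replaces the sufficient condition by necessary and sufficient ones, for tightness, for convergence in probability and in $\mathrm L^r$, and for almost sure convergence. Under a nondegeneracy condition, Theorem 3.2 identifies the second-order term when $V$ has more than $3$ moments. Theorem 3.3 then gives the variance and a central limit theorem when $V$ has more than $7/2$ moments. The argument in [2] bounds the capacity by means of the uniform input and the uniform output distribution. Our results require distributions adapted to the realization of the channel.

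Before [2], Ambrosimov and Timashev [3] obtained the almost sure limit $1-\kappa$ for a random square transition matrix, where $\kappa$ is Euler's constant. This is the value that belongs to exponential weights. The spectrum of the same ensemble was studied by Bordenave, Caputo and Chafaï [4], who control all row sums at once by a uniform law of large numbers of Bai and Yin [5]. That law requires a second moment, and applying it to $V\ln V$ leads to the hypothesis of [2]. We know of no earlier result on necessary conditions, on the exact second-order term, or on the fluctuations of the capacity. The main tools we borrow are Cramér's exponential tilting, negative association [6], and the small-ball method of Koltchinskii and Mendelson [7] (see also [8]).

*Notation.*— Information is measured in nats. We write $H$ for entropy, $D$ for relative entropy, $[n]=\{1,\dots,n\}$, $\Delta_n$ for the probability simplex, and $u$ for the uniform distribution on $[m]$. We set $\mathrm{Ent}(V)=\mathbb E[V\ln V]-\mathbb E[V]\ln\mathbb E[V]$. For $z\in\mathbb R^m$ we put $\langle z\rangle=\frac1m\sum_yz_y$, and functions and products of vectors are taken coordinatewise. The letter $K$ denotes positive constants that do not depend on $n$ and may change from line to line. The symbol $\tilde O(\cdot)$ hides a fixed power of $\ln n$. Estimates are meant for large $n$. We often use the standard identity
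$$I(p,\mathsf W)=\sum_xp_xD(\mathsf W_x\|q)-D(p\mathsf W\|q),\tag{2}$$
valid whenever the support of $q\in\Delta_m$ contains that of $p\mathsf W$.

*Structure.*— Section 2 characterizes convergence of the capacity. Section 3 treats the rate and the fluctuations, and Section 4 lists open questions. The estimates needed in Section 3 are proved in the appendices.

## 2. Asymptotic Capacity

All channels are built from one infinite array, which gives a meaning to almost sure convergence.

**Assumption 2.1.** The variables $(V_{x,y})_{x,y\ge1}$ are independent copies of a nonnegative random variable $V$ with $\mathbb P[V>0]>0$, and $m=\lceil\gamma n\rceil$ for a fixed $\gamma>0$.

For $x\in[n]$ and $y\in[m]$ let $\mathsf W_{x,y}=V_{x,y}/\sum_{y'\in[m]}V_{x,y'}$. A row whose weights all vanish is replaced by $u$. Put
$$C_n=C(\mathsf W),\qquad \ell(t)=t^2\,\mathbb P[V>t].$$
Rescaling $V$ does not change the channel. Whenever $\mathbb E[V]<\infty$ we therefore normalize $\mathbb E[V]=1$ and write $c=\mathbb E[V\ln V]=\mathrm{Ent}(V)/\mathbb E[V]$.

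**Theorem 2.2** (Exact convergence conditions). *Under Assumption 2.1 the following hold.*

1. *The sequence $(C_n)$ is tight if and only if $\ell$ is bounded.*
2. *It converges in probability to a finite limit if and only if $\ell(t)\to0$ as $t\to\infty$. In that case $C_n\to c$ in $\mathrm L^r$ for every $r<\infty$.*
3. *It converges almost surely to a finite limit if and only if $\mathbb E[V^2]<\infty$.*
4. *If $\mathbb P[V>t]=t^{-\alpha+o(1)}$ with $1<\alpha<2$, then $C_n/\ln n\to2-\alpha$ in probability.*

**Corollary 2.3** (Lower bound on the variance). *Under Assumption 2.1, if $\ell(t)\to0$, then $\mathsf{Var}[C_n]\ge\ell(2m)/K$ for all large $n$.*

*Proof.* Both statements are proved in Section 2A. ∎

**Remark 2.4** (Finite entropy is not sufficient). Corollary 2.4 of [2] asserts almost sure convergence under the sole moment condition $\mathbb E[V\ln V]<\infty$. By part 3, the assertion fails for every such law with infinite variance. In the setting of part 4 the capacity even tends to infinity.

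**Example 2.5** (Tails near the threshold). Let $\mathbb P[V>t]\asymp t^{-2}(\ln t)^{-b}$. The hypothesis of [2, Theorem 2.3] holds for $b>3$. The capacity converges almost surely exactly when $b>1$, and in every $\mathrm L^r$ exactly when $b>0$. For $b=0$ it is tight but has no limit in probability, and for $b<0$ it is not tight.

The mechanism is as follows. A weight of order $m$ makes one input recognizable from one output, which raises the capacity by a constant. The expected number of such weights is of order $\ell(m)$. Smaller weights can spoil the bound $C_n\le\max_xD(\mathsf W_x\|u)$, but their effect disappears once a little output mass is moved to their columns.

### A. Proof of Theorem 2.2

Define $N_n=\sum_{x\in[n],y\in[m]}(1\wedge V_{x,y}/m)^3$. Integrating the tail gives
$$\mathbb E[N_n]=\frac{3n}{m}\int_0^1\ell(tm)\,dt.\tag{3}$$

**Lemma 2.6.** *Suppose $\mathbb E[V^\alpha]<\infty$ for some $\alpha>1$. There are numbers $\varepsilon_n\to0$ such that, with probability $1-O(n^{-2})$,*
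$$C_n\le c+\varepsilon_n+\ln(1+8N_n)+K(1\wedge N_n)^{1/6}.$$

*Proof.* Fix $\theta\in(1/\alpha,1)$. Call a weight large if it exceeds $m^\theta$, and small otherwise. A given row contains at least $j$ large weights with probability at most $(Km^{1-\theta\alpha})^j$. Fix $j$ so that this is $O(n^{-3})$.

Let $s_x$ and $z_x$ be the sums of $V_{x,y}/m$ and of $V_{x,y}\ln V_{x,y}/m$ over the small weights of row $x$. The truncated variables $V1_{\{V\le m^\theta\}}$ and $V\ln V\,1_{\{V\le m^\theta\}}$ are bounded by $m^\theta\ln m$ and have second moments $O(m^\theta\ln^2m)$. Their means tend to $1$ and $c$. By Bernstein's inequality (Lemma A.1) and a union bound, with probability $1-O(n^{-2})$ every row has fewer than $j$ large weights, and $s_x=1+o(1)$ and $z_x=c+o(1)$ uniformly in $x$. We work on this event.

Put $\nu_y=\sum_x\mathsf W_{x,y}^3$. Since $\mathsf W_{x,y}\le1\wedge2V_{x,y}/m$, we have $\|\nu\|_1\le8N_n$. For $q=(u+\nu)/(1+\|\nu\|_1)$,
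$$D(\mathsf W_x\|q)\le\ln(1+8N_n)+\sum_{\text{small}}\mathsf W_{x,y}\ln(m\mathsf W_{x,y})+2\sum_{\text{large}}\mathsf W_{x,y}\ln\frac1{\mathsf W_{x,y}}.$$
We have $\langle V_x\rangle\ge s_x$, and $z_x\ge s_x\ln s_x$ by Jensen's inequality. Hence the first sum is
$$\frac{z_x-s_x\ln\langle V_x\rangle}{\langle V_x\rangle}\le\frac{z_x-s_x\ln s_x}{s_x}=c+o(1).$$
Each term of the second sum is at most $\mathsf W_{x,y}^{1/2}\le(1\wedge8N_n)^{1/6}$. Finally, $C_n\le\max_xD(\mathsf W_x\|q)$ by (2). ∎

For $b\ge1$, call a row of $\mathsf W$ *$b$-dominated* if one of its entries exceeds $b/(b+1)$.

**Lemma 2.7.** *Suppose $\mathbb E[V]=1$ and $c<\infty$. Then $\liminf C_n\ge c$ almost surely. Moreover, there are $\delta>0$, $k\in\mathbb N$ and events $E_n$ determined by the first $k$ rows with the following properties. Almost surely $E_n$ occurs for all large $n$. On $E_n$, the presence of a $1$-dominated row implies $C_n\ge c+\delta$.*

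*Proof.* Let $p^{(k)}$ be uniform on $[k]$ and let $S_k=\frac1k\sum_{x\le k}V_{x,1}$. For fixed $k$, the strong law of large numbers over the columns gives, almost surely, $\langle V_x\rangle\to1$ for $x\le k$ and
$$I(p^{(k)},\mathsf W)\to c-\mathbb E[S_k\ln S_k],\qquad\max_{x\le k,\,y\le m}\mathsf W_{x,y}\to0.$$
The bounds $-1/e\le S_k\ln S_k\le\frac1k\sum_{x\le k}V_{x,1}\ln V_{x,1}$ show that $S_k\ln S_k$ is uniformly integrable. As $S_k\to1$, we get $\mathbb E[S_k\ln S_k]\to0$, which proves the first claim.

Take $\delta=\frac18e^{-2c-4}$ and choose $k$ with $\mathbb E[S_k\ln S_k]<\delta$. Let $E_n$ be the event that $I(p^{(k)},\mathsf W)\ge c-\delta$ and all entries of the first $k$ rows are at most $\delta$. Suppose that $E_n$ occurs and $\mathsf W_{x,y}>1/2$. Let $p$ be $(1-\delta)p^{(k)}$ plus mass $\delta$ at $x$, and let $q=p\mathsf W$. Then $q_y\le2\delta$, so data processing gives
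$$D(\mathsf W_x\|q)\ge\tfrac12\ln\tfrac1{2\delta}-\ln2=c+2.$$
Applying (2) to $p^{(k)}$ and $q$, we obtain $I(p,\mathsf W)\ge(1-\delta)(c-\delta)+\delta(c+2)\ge c+\delta$. ∎

**Lemma 2.8.** *Suppose $\mathbb E[V]=1$ and fix $b\ge1$. The rows are $b$-dominated independently, each with probability at least $\frac m2\mathbb P[V>2bm]$. Along any sequence of $n$ on which the positive integers $k=k_n$ satisfy $k=o(n)$ and $nm\,\mathbb P[V>2bm]/k\to\infty$,*
$$\mathbb P\Big[C_n\ge\tfrac b{b+1}\ln\tfrac k2-\ln2\Big]\to1.$$

*Proof.* The $m$ events $\{V_{x,y}>2bm,\ \sum_{y'\ne y}V_{x,y'}\le2m\}$ are disjoint, and each makes row $x$ dominated. By Markov's inequality each has probability at least $\frac12\mathbb P[V>2bm]$.

Under the further hypotheses there are at least $k$ dominated rows with probability tending to one. Given the set of dominated rows, the positions of their largest entries are independent and uniform on $[m]$. Among the first $k$ of them, the expected number of coinciding pairs is at most $k^2/m=o(k)$. So, with probability tending to one, at least $k/2$ have distinct positions. These inputs can be decoded with error probability at most $1/(b+1)$, and Fano's inequality gives the bound. ∎

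*Proof of Theorem 2.2.* Since $\ell(s)\ge(s/t)^2\ell(t)$ for $s\le t$, we have $\limsup_n\ell(2m)=\limsup_{t\to\infty}\ell(t)$.

*Part 1.* If $\ell$ is bounded, then $\mathbb E[V^{3/2}]<\infty$, and tightness follows from (3) and Lemma 2.6. If $\ell$ is unbounded and $\mathbb E[V]<\infty$, Lemma 2.8 applies along a subsequence with $b=1$ and any fixed $k$. Hence $(C_n)$ is not tight.

Now let $\mathbb E[V]=\infty$. Fix $k$ and $M$, use the first $k$ inputs, and decode $y$ as the first $x\le k$ with $V_{x,y}>M$. The error probability for input $x$ is at most
$$\sum_y\mathsf W_{x,y}1_{\{V_{x,y}\le M\}}+\sum_{x'\le k,\,x'\ne x}\ \sum_y\mathsf W_{x,y}1_{\{V_{x',y}>M\}}.$$
The first term is at most $M/\langle V_x\rangle$, which tends to zero almost surely. The second has mean at most $k\,\mathbb P[V>M]$. As $M$ is arbitrary, Fano's inequality gives $\mathbb P[C_n\ge\frac12\ln k-\ln2]\to1$ for every $k$.

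*Part 2.* If $\ell(t)\to0$, then $\mathbb E[N_n]\to0$ by (3). For $r\ge6$ and $N\ge0$ we have $\ln^r(1+8N)+(1\wedge N)^{r/6}\le K_rN$. Lemma 2.6 and the bound $C_n\le\ln n$ therefore give $\mathbb E[(C_n-c)_+^r]\to0$. Lemma 2.7 and bounded convergence give $\mathbb E[(c-C_n)_+^r]\to0$.

Conversely, suppose that $C_n$ has a finite limit in probability. The limit is invariant under finite permutations of the rows, so it is a constant $c'$ by the Hewitt–Savage law. By part 1, $\ell$ is bounded. For fixed $\varepsilon\in(0,1)$, the probability that all $nm$ weights are at most $\varepsilon m$ is then bounded away from zero. Conditionally on this event, $N_n$ has mean at most
$$\frac{3n}{m\,\mathbb P[V\le\varepsilon m]}\int_0^\varepsilon\ell(tm)\,dt\le K\varepsilon,$$
with $K$ independent of $\varepsilon$. Thus $\liminf_n\mathbb P[N_n\le2K\varepsilon]>0$. Applying Lemma 2.6 and letting $\varepsilon\to0$ yields $c'\le c$.

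If $\ell(t)\not\to0$, Lemma 2.8 provides a $1$-dominated row with probability bounded away from zero along a subsequence. Lemma 2.7 then yields $c'\ge c+\delta$, a contradiction.

*Part 3.* Let $\mathbb E[V^2]<\infty$. The rectangles $[n]\times[m]$ increase with $n$, so the strong law gives $\sum V_{x,y}^2=O(m^2)$ and $\max V_{x,y}=o(m)$ almost surely. Hence $N_n\to0$ almost surely. Lemmas 2.6 and 2.7 and the Borel–Cantelli lemma give $C_n\to c$.

Conversely, suppose that $C_n$ converges almost surely to a finite limit. By part 2, $\ell(t)\to0$ and the limit is $c$. For $n=2^j$, let $B_j$ be the event that some row with index in $(n/2,n]$ is $1$-dominated. These events are independent, and
$$\mathbb P[B_j]\ge1-\exp\big(-\tfrac14nm\,\mathbb P[V>2m]\big).$$
If $\mathbb E[V^2]=\infty$, then $\sum_j4^j\,\mathbb P[V>2\lceil\gamma2^j\rceil]=\infty$, so almost surely infinitely many $B_j$ occur. Lemma 2.7 gives $\limsup C_n\ge c+\delta$, a contradiction.

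*Part 4.* By (3), $\mathbb E[N_n]\le n^{2-\alpha+o(1)}$, and Lemma 2.6 gives the upper bound. For the lower bound, apply Lemma 2.8 with $k=\lfloor n^{2-\alpha-\varepsilon}\rfloor$, and then let $b\to\infty$ and $\varepsilon\to0$. ∎

*Proof of Corollary 2.3.* The event $E_n$ of Lemma 2.7 is independent of the rows after the $k$th. Therefore
$$\mathbb P[C_n\ge c+\delta]\ge\mathbb P[E_n]\Big(1-e^{-(n-k)m\,\mathbb P[V>2m]/2}\Big)\ge\ell(2m)/K.$$
Since $\mathbb E[C_n]\to c$, the claim follows. ∎

## 3. Convergence Rate and Fluctuations

We keep the normalization $\mathbb E[V]=1$ and define
$$g(t)=t\ln t-(1+c)t+1,\qquad\sigma^2=\mathbb E[g(V)^2],\qquad v=\mathsf{Var}[V].$$
Note that $\mathbb E[g(V)]=0$.

**Assumption 3.1.** $\mathbb E[V^\alpha]<\infty$ for some $\alpha\in(3,4]$, and $\sigma>0$.

Since $g$ is strictly convex, $\sigma$ can vanish only if $V$ takes at most two values. Also, $\sigma>0$ implies $v>0$.

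Let $Z$ be standard normal with density $\varphi$, and put $\Psi_j(t)=\mathbb E[(Z-t)_+^j]$. Define $t_n$ and $a_n$ by
$$\frac{n\sigma}{\sqrt m}\,\Psi_1(t_n)=v,\qquad a_n=\frac{\sigma t_n}{\sqrt m}+\frac{n\sigma^2}{2vm}\,\Psi_2(t_n).\tag{4}$$
As $t\to\infty$ we have $\Psi_j(t)\sim j!\,\varphi(t)/t^{j+1}$. It follows that $t_n^2\sim\ln n$, that $e^{-t_n^2/2}=\tilde O(m^{-1/2})$, and that
$$a_n=\frac\sigma{\sqrt m}\Big(t_n+\frac{1+o(1)}{t_n}\Big)=\frac{\sigma}{\sqrt m}\Big(\ln n-2\ln\ln n+\ln\frac{e^2\sigma^2}{2\pi\gamma v^2}+o(1)\Big)^{1/2}.\tag{5}$$

**Theorem 3.2** (Second-order term). *Under Assumptions 2.1 and 3.1,*
$$\mathbb E[C_n]=c+a_n+\tilde O(n^{1-\alpha/2}),\qquad\|C_n-c-a_n\|_{\mathrm L^2}=\tilde O(n^{1-\alpha/2}+n^{-3/4}).$$
*In particular, $\sqrt{m/\ln n}\,(C_n-c)\to\sigma$ in $\mathrm L^2$.*

**Theorem 3.3** (Variance and central limit theorem). *Under Assumptions 2.1 and 3.1 with $\alpha>7/2$,*
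$$\mathsf{Var}[C_n]\sim s_n^2:=\frac{6\sigma^3}{v\,(m\ln n)^{3/2}},$$
*and $(C_n-c-a_n)/s_n$ converges in distribution to a standard normal variable.*

*Proof.* Both theorems are proved in Section 3A. ∎

**Remark 3.4** (Optimality of the exponents). If $\mathbb P[V>t]\asymp t^{-\alpha_0}$ with $\alpha_0>2$, Corollary 2.3 gives $\mathsf{Var}[C_n]\ge n^{2-\alpha_0}/K$. So the $\mathrm L^2$ limit in Theorem 3.2 fails for $\alpha_0<3$, and the variance formula fails for $\alpha_0\le7/2$.

**Remark 3.5** (Comparison with the earlier rate). For $m=n$ and weights uniform on $[1,2]$, Theorem 5.2 of [2] would give $\mathbb P[|C_n-c|\ge t]\le5e^{-nt^2/K}$ for $t\le1$. Theorem 3.2 rules this out at $t=\frac\sigma2\sqrt{\ln n/n}$. The reason is that the proof in [2] treats the maximizing row as a fixed row, where a union bound is needed.

**Example 3.6** (Exponential distribution). For exponential weights the rows are uniform on the simplex, and $c=1-\kappa$, $v=1$, $\sigma^2=\pi^2/3-3$. For $n=m=1000$, (4) gives $t_n\approx1.18$, and $c+a_n$ is about $0.649$ bits. The capacities computed in [2, Figure 1] at this size are about $0.648$ bits, whereas the limit is $0.610$ bits.

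The following heuristic guides the proof. One has $D(\mathsf W_x\|u)\approx c+T_x$, where the $T_x$ are independent and roughly normal with variance $\sigma^2/m$. The centered rows are nearly orthogonal, so $D(p\mathsf W\|u)\approx\frac v2\|p\|_2^2$. By (2), the capacity should be close to the maximum of $c+\sum_xp_xT_x-\frac v2\|p\|_2^2$. This is a water-filling problem, solved by $p_x=(T_x-\lambda)_+/v$ for a suitable level $\lambda$. We show that this input is optimal up to an error of order $n^{1-\alpha/2}$, ignoring logarithms.

### A. Proof of Theorems 3.2 and 3.3

From here on Assumptions 2.1 and 3.1 are in force. Set
$$L=\ln m,\qquad\tau=\sqrt m\,L^{-6},\qquad\varrho=m^{1-\alpha/2},\qquad\lambda=\sigma t_n/\sqrt m.$$
Then $m^{-1}\le\varrho\le m^{-1/2}$, and so $\sqrt{\varrho/m}\le\varrho$. Define
$$U_{x,y}=V_{x,y}\wedge\tau,\qquad T_x=\langle g(U_x)\rangle,\qquad Q_n=\frac1{2v}\sum_{x\in[n]}(T_x-\lambda)_+^2.$$
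An event is *overwhelming* if its complement has probability $O(n^{-j})$ for every $j$. A random variable $X$ is *negligible* if $\|X1_\Omega\|_{\mathrm L^2}=\tilde O(\varrho)$ for some overwhelming event $\Omega$.

**Proposition 3.7** (Lower bound). *The variable $(c+\lambda+Q_n-C_n)_+$ is negligible.*

**Proposition 3.8** (Upper bound). *The variable $(C_n-c-\lambda-Q_n)_+$ is negligible.*

*Proof.* Both propositions are proved in Appendix B. ∎

*Proof of Theorems 3.2 and 3.3.* Both $C_n$ and $Q_n$ are bounded by a power of $n$. The propositions therefore give
$$\|C_n-c-\lambda-Q_n\|_{\mathrm L^2}=\tilde O(\varrho).\tag{6}$$
Let $h=\sigma/\sqrt{m\ln n}$. By Lemma A.2(i) and (4), for each fixed $j\ge1$,
$$n\,\mathbb E[(T_1-\lambda)_+^j]\sim j!\,v\,h^{j-1},\qquad\lambda+\mathbb E[Q_n]=a_n+\tilde O(1/m).$$
Since $Q_n$ is a sum of i.i.d. terms,
$$\mathsf{Var}[Q_n]=\frac{24vh^3(1+o(1))-O(h^2/n)}{4v^2}\sim s_n^2.$$
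Together with (5) and (6), this proves Theorem 3.2.

The third absolute moments of the terms of $Q_n$ add up to $O(h^5)=o(s_n^3)$. By Lyapunov's theorem, $(Q_n-\mathbb E[Q_n])/s_n$ is asymptotically standard normal. For $\alpha>7/2$ the right side of (6) is $o(s_n)$, so both the variance and the limit law carry over to $C_n$. ∎

## 4. Conclusion and Discussion

The first-order behavior of the capacity is decided by the weights comparable to the alphabet size, which leads to the exact conditions of Theorem 2.2. Under Assumption 3.1, the next term comes from the rows of unusually low entropy, and (6) approximates the capacity by a sum of independent contributions from these rows.

We have not determined whether $C_n$ has a limit law when $\ell(t)$ tends to a positive constant, nor the rate when $\sigma=0$. Remark 3.4 concerns second moments only, so the central limit theorem itself may hold under weaker assumptions.

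## Appendix A: Technical lemmas

**Lemma A.1** (Standard inequalities, see [9]). *Let $X_1,X_2,\dots$ be finitely many independent random variables.*

(i) *(Bernstein.) If $|X_i|\le B$ and $\sum_i\mathsf{Var}[X_i]\le S^2$, then $|\sum_i(X_i-\mathbb EX_i)|\le2(sS+s^2B)$ with probability at least $1-2e^{-s^2}$, for every $s>0$.*

(ii) *(Rosenthal.) Let $r\ge2$. For centered $X_i$, $\mathbb E|\sum X_i|^r\le K_r\big(\sum\mathbb E|X_i|^r+(\sum\mathbb EX_i^2)^{r/2}\big)$. For nonnegative $X_i$, the same holds with $(\sum\mathbb EX_i)^r$ as the last term.*

We use (i) with $s=L$, which yields overwhelming events. For i.i.d. $Y_x\ge0$ we also use
$$\Big\|\sum_{x\in[n]}Y_x\Big\|_{\mathrm L^2}\le n\,\mathbb E[Y_1]+\big(n\,\mathbb E[Y_1^2]\big)^{1/2}.\tag{7}$$

Write $U=V\wedge\tau$. Then $|g(U)|\le K\tau L$, and $\mathbb E[U^j]\le K\tau^{j-\alpha}$ for $j\ge4$. Since $\alpha>3$, the third absolute moments of $U$ and $g(U)$ are bounded, and
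$$|\mathbb E[U]-1|+|\mathbb E[g(U)]|=\tilde O(m^{-1}),\qquad|\mathbb E[U^2]-1-v|+|\mathbb E[g(U)^2]-\sigma^2|=\tilde O(m^{-1/2}).\tag{8}$$
By Bernstein's inequality, for a large constant $K_0$ the events
$$G_x=\big\{|\langle U_x\rangle-1|+|T_x|\le K_0L/\sqrt m,\ \ \langle U_x^2\rangle\le K_0\big\}$$
are overwhelming, and so is $G=\bigcap_xG_x$.

Let $\widetilde{\mathsf W}$ be the channel with weights $U_{x,y}$. Put $\xi_x=m\widetilde{\mathsf W}_x-1$ and $v_x=\langle\xi_x^2\rangle$, and note that $\langle\xi_x\rangle=0$. On $G_x$ we have $\|\xi_x\|_\infty\le2\tau$, $v_x\le K$ and
$$D(\widetilde{\mathsf W}_x\|u)=c+\frac{T_x}{\langle U_x\rangle}+1-\frac1{\langle U_x\rangle}-\ln\langle U_x\rangle=c+T_x+\tilde O(1/m).\tag{9}$$
The rows above or just below the water level form the set
$$A=\{x\in[n]:\ G_x\text{ occurs and }T_x>\lambda-1/(L\sqrt m)\}.$$
Let $\mathbb P^*$ be the law of a row whose entries are i.i.d. with density proportional to $\exp(t_ng/(\sigma\sqrt m))$ with respect to the law of $U$. The next lemma is a version of Cramér's moderate deviation argument.

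**Lemma A.2** (Tilting).

(i) *For fixed $j\ge1$, $\ \mathbb E[(T_x-\lambda)_+^j]=(\sigma/\sqrt m)^j\,\Psi_j(t_n)\,(1+\tilde O(m^{-1/2}))$.*

(ii) *Uniformly over nonnegative functions $F$ of row $x$, $\ \mathbb E[F1_{\{x\in A\}}]\le\tilde O(m^{-1/2})\,\mathbb E^*[F1_{G_x}]$.*

(iii) *The density of one entry under $\mathbb P^*$ is at most $2$, and $\mathbb E^*[U^2]=1+v+\tilde O(m^{-1/2})$.*

*Proof.* For $s\in[0,L]$ put $\theta=s/(\sigma\sqrt m)$, so that $|\theta g(U)|\le KL^{-4}$. Taylor expansion and (8) give
$$\mathbb E[e^{\theta g(U)}]=1+\frac{s^2}{2m}+\tilde O(m^{-3/2}).$$
Let $\mathbb P_s$ be the law of the row with every entry tilted by $e^{\theta g}$. The same expansion shows that under $\mathbb P_s$ the variable $g(U)$ has mean $\theta\sigma^2+\tilde O(1/m)$, variance $\sigma^2+\tilde O(m^{-1/2})$ and bounded third absolute moment. It also gives (iii), because $\mathbb P^*=\mathbb P_{t_n}$ and $\mathbb E[U^2|g(U)|]\le K$.

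Put $Z'=\sqrt m\,T_x/\sigma-s$. By the Berry–Esseen theorem, the distribution function of $Z'$ under $\mathbb P_s$ is uniformly within $\tilde O(m^{-1/2})$ of that of $Z$. Moreover,
$$\frac{d\mathbb P}{d\mathbb P_s}=(1+\tilde O(m^{-1/2}))\,e^{-s^2/2-sZ'}.\tag{10}$$
For $s=t_n$ and $x\in A$ we have $sZ'\ge-1/\sigma$. As $e^{-t_n^2/2}=\tilde O(m^{-1/2})$, this proves (ii).

The function $z\mapsto e^{-sz}1_{\{z>0\}}$ has total variation at most $2$. Its Gaussian mean is $e^{s^2/2}\,\mathbb P[Z>s]\ge1/(K(1+s))$. Hence (10) yields
$$\mathbb P[\sqrt m\,T_x/\sigma>s]=\mathbb P[Z>s]\,(1+\tilde O(m^{-1/2}))$$
uniformly in $s\in[0,L]$. Integrating against $j(s-t_n)^{j-1}ds$ over $s\ge t_n$ gives (i). The range $s>L$ contributes less than any power of $1/n$, by the estimate at $s=L$ and the bound $|T_x|\le K\sqrt m$. ∎

We now define the candidate input $p^\circ$ and its output. Let
$$w_x=\frac{(T_x-\lambda)_+1_{G_x}}v,\qquad\Sigma=\sum_xw_x,\qquad p^\circ=\frac w\Sigma,\qquad\zeta=\sum_xw_x\xi_x,\qquad\eta=\frac\zeta\Sigma.$$
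Thus $m\,p^\circ\widetilde{\mathsf W}=1+\eta$. The quantities $p^\circ$ and $\eta$ are used only when $\Sigma>0$. The vector $\zeta^{(x)}=\zeta-w_x\xi_x$ is independent of row $x$.

We have $w_x\le KLm^{-1/2}1_{\{x\in A\}}$. Lemma A.2 gives $\mathbb P[x\in A]=\tilde O(m^{-1/2})$ and $\mathbb E[\Sigma]=1+\tilde O(m^{-1/2})$. By Bernstein's inequality, on an overwhelming event,
$$|A|=\tilde O(m^{1/2}),\qquad\|w\|_2^2=\tilde O(m^{-1/2}),\qquad|\Sigma-1|=\tilde O(m^{-1/4}).\tag{11}$$
For fixed $y$ the variables $w_x\xi_{x,y}$ are independent. They are centered, because $w_x$ is a symmetric function of the row and $\langle\xi_x\rangle=0$. They are bounded by $KL^{-5}$, and their total variance is $n\,\mathbb E[w_1^2v_1]=\tilde O(m^{-1/2})$. So, on an overwhelming event,
$$\|\zeta\|_\infty+\max_x\|\zeta^{(x)}\|_\infty\le KL^{-3}.\tag{12}$$

**Lemma A.3.** *Let $\Gamma=\sum_xw_x^2|v_x-v|+\sum_xw_x^3\langle|\xi_x|^3\rangle$. Then $\|\Gamma\|_{\mathrm L^2}$, $\mathbb E[\zeta_y^4]$ and $\mathbb E[(\zeta_y^{(x)})^4]$ are all $\tilde O(\varrho)$.*

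*Proof.* Put $Y_x=|v_x-v|+m^{-1/2}\langle|\xi_x|^3\rangle$, so that $\Gamma\le\tilde O(1/m)\sum_{x\in A}Y_x$. On $G_x$,
$$Y_x\le K|\langle U_x^2\rangle-1-v|+Km^{-1/2}\langle U_x^3\rangle+\tilde O(m^{-1/2}).$$
By Lemma A.2(iii) and independence of the entries,
$$\mathbb E^*[Y_x^21_{G_x}]\le K\tau^{4-\alpha}/m+K\tau^{6-\alpha}/m^2+\tilde O(1/m)=\tilde O(\varrho).$$
Lemma A.2(ii) and (7) give $\|\sum_{x\in A}Y_x\|_{\mathrm L^2}=\tilde O(\sqrt{m\varrho})$. Hence $\|\Gamma\|_{\mathrm L^2}=\tilde O(\sqrt{\varrho/m})=\tilde O(\varrho)$.

Since $w_x\|\xi_x\|_\infty\le1$, we have $\sum_xw_x^4\langle\xi_x^4\rangle\le\Gamma$. Both fourth moments are therefore at most $3(n\,\mathbb E[w_1^2v_1])^2+\mathbb E[\Gamma]=\tilde O(\varrho)$. ∎

**Lemma A.4** (Output of the candidate input). *The variables $\langle\eta^4\rangle$ and $D(p^\circ\widetilde{\mathsf W}\|u)-\frac v2\|p^\circ\|_2^2$ are negligible.*

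*Proof.* Let $\mathcal F$ be generated by the multisets of entries of the rows $U_1,\dots,U_n$. The quantities $w_x$, $v_x$, $\Gamma$ and the event (11) are $\mathcal F$-measurable. We work on that event. Given $\mathcal F$, the rows are independent uniformly random permutations of fixed vectors. Thus
$$\big|\mathbb E[\eta_y^2\mid\mathcal F]-v\|p^\circ\|_2^2\big|+\big|\mathbb E[\eta_y^3\mid\mathcal F]\big|+\mathbb E[\eta_y^4\mid\mathcal F]\le K\Gamma+\tilde O(1/m).\tag{13}$$

A random vector is negatively associated if nondecreasing functions of disjoint sets of its coordinates have nonpositive covariance. Uniformly random permutations of a fixed vector have this property, and it is preserved under independent unions [6]. Given $\mathcal F$, the variable $\eta_y$ is a nondecreasing function of column $y$ of $(\xi_{x,y})$. So $F(\eta_y)$ and $F(\eta_{y'})$ have nonpositive conditional covariance for monotone $F$ and $y\ne y'$.

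Now suppose that $0\le F(t)\le t^2$ and that $F$ is monotone on each side of $0$. Splitting $F$ into its two monotone parts gives
$$\mathsf{Var}[\langle F(\eta)\rangle\mid\mathcal F]\le\frac2m\,\mathbb E[\eta_1^4\mid\mathcal F].$$
On the event (11), the right side has expectation $\tilde O(\varrho/m)$. Hence $\langle F(\eta)\rangle-\mathbb E[F(\eta_1)\mid\mathcal F]$ is negligible.

For the first claim take $F(t)=t^4\wedge t^2$, and use (12), (13) and Lemma A.3. For the second take $F(t)=(1+t)\ln(1+t)-t$. Then $\langle F(\eta)\rangle=D(p^\circ\widetilde{\mathsf W}\|u)$ and $|F(t)-t^2/2+t^3/6|\le Kt^4$ for all $t\ge-1$, so (13) applies again. ∎

**Lemma A.5** (Approximate optimality conditions). *Let $r_x=vw_x-\langle\xi_x\eta\rangle$. Then $\sum_{x\in A}r_x^2$ is negligible. On an overwhelming event, $|r_x|\le1/(L\sqrt m)$ for all $x\notin A$.*

*Proof.* Put $R_x=\langle U_x\zeta^{(x)}\rangle$. Since $\langle\zeta^{(x)}\rangle=0$, on $G$ we have
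$$r_x=w_x\Big(v-\frac{v_x}\Sigma\Big)-\frac{R_x}{\Sigma\,\langle U_x\rangle}.\tag{14}$$
For the same reason, subtracting a constant from all entries of $U_x$ leaves $R_x$ unchanged. Given the other rows, $R_x$ is therefore a sum of independent centered variables, whether row $x$ has law $\mathbb P$ or $\mathbb P^*$.

Bernstein's inequality and (12) give $\max_x|R_x|\le KL^{-2}/\sqrt m$ on an overwhelming event. As $w_x=0$ outside $A$, the second claim follows.

Under $\mathbb P^*$, with the other rows fixed,
$$\mathbb E^*[R_x^4]\le Km^{-2}\langle(\zeta^{(x)})^2\rangle^2+K\tau m^{-3}\langle(\zeta^{(x)})^4\rangle\le Km^{-2}\langle(\zeta^{(x)})^4\rangle.$$
Lemmas A.2(ii) and A.3 yield $\mathbb E[\sum_{x\in A}R_x^4]=\tilde O(m^{-3/2}\varrho)$. Since $(\sum_{A}R_x^2)^2\le|A|\sum_AR_x^4$, the second moment of $\sum_AR_x^2$ on the event (11) is $\tilde O(\varrho/m)$. So this sum is negligible. Finally, the squares of the first terms in (14) add up to at most $K\Gamma+K(\Sigma-1)^2\|w\|_2^2$, which is negligible too. ∎

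The next lemma supplies the curvature of the mutual information. Its proof is an instance of the small-ball method [7, 8].

**Lemma A.6** (Approximate injectivity). *On an overwhelming event, for all $p,p'\in\Delta_n$,*
$$\|p-p'\|_2^2\le K\|(p-p')\widetilde{\mathsf W}\|_1^2+KL^2/m.$$

*Proof.* Let $U^y\in\mathbb R^n$ be column $y$ of $(U_{x,y})$. Put $\psi(t)=|t|\wedge1$ and $\mathcal Z=\{z\in\mathbb R^n:\|z\|_2=1,\ \|z\|_1\le\sqrt m/L\}$.

For $z\in\mathcal Z$, the variable $X=z^\top(U^1-U^2)$ has $\mathbb E[X^2]\ge v$, and $\mathbb E|X|^3\le K$ by Rosenthal's inequality. For $M\ge1$ we have $t^2\le M^2\psi(t)+|t|^3/M$. Taking $M$ to be a large constant bounds $\mathbb E[\psi(X)]$ from below. As $\psi$ is even and subadditive, $\mathbb E[\psi(z^\top U^1)]\ge\delta_0$ for a constant $\delta_0>0$.

Let
$$\Theta=\sup_{z\in\mathcal Z}\Big(\mathbb E[\psi(z^\top U^1)]-\frac1m\sum_y\psi(z^\top U^y)\Big),$$
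and let $\epsilon_y$ be independent random signs. Symmetrization and the contraction principle for the $1$-Lipschitz function $\psi$ [9, Chapter 11] give
$$\mathbb E[\Theta]\le\frac{2\sqrt m}L\,\mathbb E\max_x\Big|\frac1m\sum_y\epsilon_yU_{x,y}\Big|\le\frac{K\sqrt m}{L}\Big(\sqrt{\frac Lm}+\frac{\tau L}m\Big)\to0.$$
The second step integrates Bernstein's bound after a union bound over $x$.

Changing one column changes $\Theta$ by at most $1/m$. The bounded differences inequality [9, Chapter 6] gives $\mathbb P[\Theta>\mathbb E\Theta+s]\le e^{-2ms^2}$, so $\{\Theta\le\delta_0/2\}$ is overwhelming. On this event every $z\in\mathbb R^n$ satisfies
$$\|z\|_2\le\frac2{\delta_0m}\sum_y|z^\top U^y|+\frac L{\sqrt m}\|z\|_1.$$
Indeed, the first term suffices when $z/\|z\|_2\in\mathcal Z$, and the second suffices otherwise. On $G$, apply this to $z_x=(p_x-p'_x)/\langle U_x\rangle$. ∎

**Lemma A.7** (Removing the truncation). *Let $\beta_x=1\wedge\langle(V_x-\tau)_+\rangle$. On $G$, for all $p\in\Delta_n$,*
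$$|I(p,\mathsf W)-I(p,\widetilde{\mathsf W})|\le8L\,\beta^\top p+2/m.$$
*The variables $\|\beta\|_2^2$ and $\beta^\top p^\circ$ are negligible.*

*Proof.* On $G$, the row $\mathsf W_x$ is a mixture of $\widetilde{\mathsf W}_x$ and another distribution, and the latter has weight at most $2\beta_x$. If two distributions on $[m]$ are at total variation distance $\varepsilon$, their entropies differ by at most $\varepsilon\ln m+h_2(\varepsilon)$, where $h_2$ is the binary entropy [10]. This is at most $2L\varepsilon+1/m$, because $h_2(\varepsilon)\le\varepsilon\ln(e/\varepsilon)\le L\varepsilon+1/m$. Applying this to each entropy in $I(p,\mathsf W)=H(p\mathsf W)-\sum_xp_xH(\mathsf W_x)$ proves the inequality.

For $X=(V-\tau)_+$ we have $\mathbb E[X]\le K\tau^{1-\alpha}$ and $\mathbb E[X^2]\le K\tau^{2-\alpha}$. Hence $\mathbb E[\beta_x]=\tilde O(\varrho/\sqrt m)$ and $\mathbb E[\beta_x^2]=\tilde O(\varrho/m)$. Since $m\,\mathbb E[X]\le1$, Rosenthal's inequality gives
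$$\mathbb E[\beta_x^4]\le\mathbb E[\beta_x^\alpha]\le Km^{1-\alpha}=K\varrho^2/m.$$
By (7), the sums $\sum_x\beta_x^2$ and $\sum_x\beta_x$ have $\mathrm L^2$ norms $\tilde O(\varrho)$ and $\tilde O(\sqrt m\,\varrho)$. It remains to note that $\max_xp^\circ_x=\tilde O(m^{-1/2})$ on the event (11). ∎

## Appendix B: Proof of Propositions 3.7 and 3.8

We work on the intersection of the overwhelming events of Appendix A. There $Q_n=\frac v2\|w\|_2^2$.

*Proof of Proposition 3.7.* On the support of $p^\circ$ we have $T_x=\lambda+vw_x$. By (2) with $q=u$, (9) and Lemma A.4, $I(p^\circ,\widetilde{\mathsf W})$ differs by a negligible variable from
$$c+\lambda+v\|w\|_2^2\Big(\frac1\Sigma-\frac1{2\Sigma^2}\Big)=c+\lambda+Q_n-Q_n\Big(1-\frac1\Sigma\Big)^2.$$
The last term is $\tilde O(1/m)$ by (11). Therefore
$$I(p^\circ,\widetilde{\mathsf W})-c-\lambda-Q_n\quad\text{is negligible.}\tag{15}$$
Since $C_n\ge I(p^\circ,\mathsf W)$, Lemma A.7 completes the proof. ∎

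*Proof of Proposition 3.8.* Define $q\in\Delta_m$ by $mq=e^\eta/\langle e^\eta\rangle$, and put $D^\circ=D(p^\circ\widetilde{\mathsf W}\|q)$. Since $\|\eta\|_\infty\le1/2$ and $\langle\eta\rangle=0$, we have $mq\ge1/e$ and $|1+\eta-mq|\le K(\eta^2+\langle\eta^2\rangle)$. Relative entropy is bounded by the $\chi^2$-divergence, so $D^\circ\le K\langle\eta^4\rangle$. By Lemma A.4, $D^\circ$ is negligible.

Let $p\in\Delta_n$ be arbitrary and put $d=p-p^\circ$. By (9) and the identity $T_x=\lambda+vw_x-(\lambda-T_x)_+$,
$$\begin{aligned}D(\widetilde{\mathsf W}_x\|q)&=D(\widetilde{\mathsf W}_x\|u)-\langle\xi_x\eta\rangle+\ln\langle e^\eta\rangle\\&=c+\lambda+\ln\langle e^\eta\rangle+r_x-(\lambda-T_x)_++\tilde O(1/m).\end{aligned}$$
Apply (2) to $p$ and to $p^\circ$ and subtract. Since $\sum_xd_x=0$ and $p_x^\circ(\lambda-T_x)_+=0$, we obtain
$$I(p,\widetilde{\mathsf W})-I(p^\circ,\widetilde{\mathsf W})=\sum_x\big(d_xr_x-p_x(\lambda-T_x)_+\big)-D(p\widetilde{\mathsf W}\|q)+D^\circ+\tilde O(1/m).$$
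For $x\notin A$ we have $d_x=p_x\ge0$, and $r_x\le1/(L\sqrt m)\le\lambda-T_x$ by Lemma A.5. These terms are nonpositive, so the sum is at most $\|d\|_2(\sum_{x\in A}r_x^2)^{1/2}$.

Pinsker's inequality and the triangle inequality give $\|d\widetilde{\mathsf W}\|_1^2\le4D(p\widetilde{\mathsf W}\|q)+4D^\circ$. By Lemma A.6,
$$D(p\widetilde{\mathsf W}\|q)\ge\|d\|_2^2/K-D^\circ-\tilde O(1/m).$$
We return to $\mathsf W$ by Lemma A.7, using $\beta^\top p\le\beta^\top p^\circ+\|d\|_2\|\beta\|_2$. Uniformly in $p$,
$$I(p,\mathsf W)-I(p^\circ,\widetilde{\mathsf W})\le\|d\|_2\Big[\Big(\sum_{x\in A}r_x^2\Big)^{1/2}+8L\|\beta\|_2\Big]-\frac{\|d\|_2^2}K+8L\,\beta^\top p^\circ+2D^\circ+\tilde O(1/m).$$
Maximizing over $\|d\|_2$ gives
$$C_n-I(p^\circ,\widetilde{\mathsf W})\le K\sum_{x\in A}r_x^2+KL^2\|\beta\|_2^2+8L\,\beta^\top p^\circ+2D^\circ+\tilde O(1/m).$$
Every term on the right is negligible, and (15) completes the proof. ∎

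## References

[1] C. E. Shannon, A mathematical theory of communication, *Bell System Technical Journal* 27 (1948), 379–423 and 623–656.

[2] T. Sutter, D. Sutter and J. Lygeros, Capacity of random channels with large alphabets, *Advances in Mathematics of Communications* 11 (2017), 813–835. Statements are cited as they appear in arXiv:1503.04108.

[3] A. S. Ambrosimov and A. N. Timashev, The law of large numbers for capacity of memoryless channels with a random matrix of transition probabilities, *Problems of Information Transmission* 31 (1995), 216–224.

[4] C. Bordenave, P. Caputo and D. Chafaï, Circular law theorem for random Markov matrices, *Probability Theory and Related Fields* 152 (2012), 751–779.

[5] Z. D. Bai and Y. Q. Yin, Limit of the smallest eigenvalue of a large dimensional sample covariance matrix, *Annals of Probability* 21 (1993), 1275–1294.

[6] K. Joag-Dev and F. Proschan, Negative association of random variables with applications, *Annals of Statistics* 11 (1983), 286–295.

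[7] V. Koltchinskii and S. Mendelson, Bounding the smallest singular value of a random matrix without concentration, *International Mathematics Research Notices* (2015), arXiv:1312.3580.

[8] J. A. Tropp, Convex recovery of a structured signal from independent random linear measurements, arXiv:1405.1102.

[9] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[10] Z. Zhang, Estimating mutual information via Kolmogorov distance, *IEEE Transactions on Information Theory* 53 (2007), 3280–3282.
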